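\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}

\title{Limits of Stationarity Conditions for Optimal Control Problems with Equilibrium Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
The Clarke (C-), Mordukhovich (M-) and strong (S-) stationarities of Guo and Ye for optimal control problems with equilibrium constraints involve two sets of multipliers. We prove two limits on improving these conditions. Both concern the zero process of a linear complementarity system that satisfies their constraint qualification. First, we construct a fixed system and a square of targets, for all of which the zero process is M-stationary. Every analytic subset of $[0,1]$ occurs, along some segment of the square, as the set of targets for which the two sets of multipliers can be chosen equal. Hence no Borel condition on the data characterizes their coincidence. For normal multipliers, this remains true after adding a convex endpoint constraint that makes the process a global minimizer. Second, for rational data in state dimension 13, it is undecidable whether an S-stationary zero process is a global minimizer or has a first-order descent direction. Hence no necessary condition with finitely checkable certificates excludes first-order descent.

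\medskip
\noindent{\bf Key Words.} Optimal control problem with equilibrium constraints, linear complementarity system, Mordukhovich stationarity, analytic set, undecidability.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification.} 49K15, 49K21, 90C33, 03E15, 03D35.

\section{Introduction}

Fix matrices $A,B,C,D$, a polyhedral convex cone $E_0\subseteq\R^n$ and a target $\cT\in\R^n$. A process consists of an arc, i.e., an absolutely continuous function $x:[0,1]\to\R^n$, and a measurable control $u:[0,1]\to\R^m$. We study the problem
\[
({\rm L})\qquad
\begin{array}{rl}
\min & J(x,u):=\frac12\|x(1)-\cT\|^2\\[2pt]
{\rm s.t.} & \dot x(t)=Ax(t)+Bu(t)\quad{\rm a.e.}\ t\in[0,1],\\[2pt]
&0\le u(t)\perp Cx(t)+Du(t)\ge0\quad{\rm a.e.}\ t\in[0,1],\\[2pt]
&x(0)\in E_0.
\end{array}
\]
This is an optimal control problem with equilibrium constraints (OCPEC). It is the homogeneous case of the linear model with which Guo and Ye \cite[Section 4]{GY} illustrate their theory. The zero process $(x,u)\equiv(0,0)$ is admissible, and every index is degenerate along it.

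Building on Clarke and de Pinho \cite{CP}, Guo and Ye obtained dynamic versions of the weak (W-), C-, M- and S-stationarities used for mathematical programs with equilibrium constraints (MPECs); see \cite{LPR,SS} for the static theory. In their conditions, one set of multipliers drives the adjoint equation and a second set carries the sign conditions at the degenerate indices. They proved that the two sets agree under the MPEC linear independence constraint qualification \cite[Theorem 3.3]{GY}. They also gave a nonlinear example in which the sets cannot agree \cite[Example 3.1]{GY}.

Vieira, Brogliato and Prieur \cite{VBP} applied this theory to quadratic control of linear complementarity systems. Mehlitz and Wachsmuth \cite{MW} showed that the limiting normal cone in Lebesgue spaces loses the sign conditions. Harder and Wachsmuth \cite{HW} nevertheless obtained pointwise M-stationarity in Lebesgue spaces, with a single set of multipliers, when all branch problems have suitably bounded multipliers.

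Two improvements of \cite{GY} suggest themselves. One is to replace the sufficient conditions for coincidence of the two sets by a characterization. The other is to strengthen the stationarity conditions until they exclude first-order descent directions. For an MPEC with affine constraints, and so for any linear time discretization of (L), the corresponding tests amount to finitely many linear programs. We show that neither improvement has a comparable form in continuous time.

Our first result, Theorem \ref{main1}, concerns coincidence in C- and M-stationarity. The targets for which the two sets can be chosen equal always form an analytic set. We prove that on segments nothing more can be said: a single system realizes every analytic subset of $[0,1]$, while M-stationarity with two sets holds throughout. Thus no Borel condition on the data is equivalent to coincidence. For rational data, coincidence is undecidable (Theorem \ref{undec}).

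In these examples $D$ is triangular with unit diagonal. The state equation is therefore a Lipschitz piecewise linear differential equation, and it has no Zeno behavior \cite{SP}. The complexity lies entirely in the multiplier system. The zero process is not claimed to be optimal in these two theorems. Corollary \ref{minim} transfers Theorem \ref{main1} to global minimizers in two ways: for normal multipliers under all hypotheses of \cite[Theorem 3.2]{GY}, and for Fritz John multipliers without the bounded slope condition.

Our second result, Theorem \ref{main2}, concerns descent directions. We construct a family of problems (L) with $n=13$ that satisfy the constraint qualification of \cite{GY}. In each of them the zero process is S-stationary with two sets of multipliers and M-stationary with one set. It is either a global minimizer or has a first-order descent direction, and no algorithm can tell which. The stationarity assertion cannot be raised to S-stationarity with one set, because that condition already implies global optimality of the zero process.

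In finite dimensions, stationarity tests for piecewise affine functions can be hard \cite{YY}, but they are decidable. Undecidability is known for many stability and reachability questions over an unbounded horizon \cite{BT,Lof}, and for time-bounded reachability in hybrid automata \cite{BDG}. We know of no earlier lower bound of either of our two kinds for the stationarity conditions of the OCPEC.

Several of our tools are familiar. Compressing a computation into bounded time appears in \cite{AM,BDG}. Obtaining non-Borel sets by guessing a branch of a sequentially coded tree appears in \cite{Fin}. We also use the classical sawtooth obstruction \cite{Young}, Carleman linearization (see \cite{Krener}) and McCormick's inequalities \cite{McC}. The main step specific to the OCPEC is Proposition \ref{embed}, which embeds a bilinear system with binary controls into the multiplier system of (L).

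Section 2 fixes the stationarity concepts and prepares the tools. Section 3 treats the coincidence of multipliers, and Section 4 treats descent directions. Section 5 works out a two-dimensional example.

\section{Preliminaries and preliminary results}

We write $\|\cdot\|$ for the Euclidean norm. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual vector norms and their induced matrix norms. We put $a_+:=\max\{a,0\}$, write $e_i$ for the unit vectors, and write $E_0^\circ$ for the polar cone of $E_0$. Relations between measurable functions are understood almost everywhere. Statements of \cite{GY} are numbered as in its arXiv version.

\subsection{Stationarity of the zero process}

The final state in (L) is free, so the cost multiplier $\lambda_0$ of \cite{GY} must equal one. At the zero process, the conditions of \cite[Definition 3.1 and Theorem 4.2]{GY} read
\begin{align}
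&p(0)\in E_0^\circ,\qquad p(1)=\cT,\label{w1}\\
&-\dot p=A^\top p+C^\top\lambda^H,\qquad B^\top p+\lambda^G+D^\top\lambda^H=0,\label{w2}\\
&\langle p,Bu\rangle\le0\quad\text{whenever }0\le u\perp Du\ge0,\label{w3}\\
&B^\top p+\eta^G+D^\top\eta^H=0.\label{w4}
\end{align}
No radius appears in the Weierstrass condition \eqref{w3}, since the vectors $u$ there form a cone. The sign conditions are given by the closed sets
\[
\Sigma_S:=\R^2_+,\qquad
\Sigma_M:=\R^2_+\cup\{(\mu,\nu):\mu\nu=0\},\qquad
\Sigma_C:=\{(\mu,\nu):\mu\nu\ge0\}.
\]

\begin{defi}
The zero process is \emph{M-stationary} if there are an arc $p$ and measurable functions $\lambda^G,\lambda^H,\eta^G,\eta^H$ that satisfy \eqref{w1}--\eqref{w4} and $(\eta^G_i,\eta^H_i)\in\Sigma_M$ for all $i$. It is \emph{M-stationary with one set} if these objects can be chosen so that $(\lambda^G,\lambda^H)=(\eta^G,\eta^H)$. The C- and S-versions use $\Sigma_C$ and $\Sigma_S$.

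A \emph{descent direction} is an admissible process $(x,u)$ with $u$ bounded and $\langle\cT,x(1)\rangle>0$.
\end{defi}

The admissible processes form a cone, and
\[
J(\epsilon x,\epsilon u)=J(0,0)-\epsilon\langle\cT,x(1)\rangle+\tfrac12\epsilon^2\|x(1)\|^2.
\]
So if there is a descent direction, the zero process is not a local minimizer of any positive constant radius.

All instances of (L) that we construct satisfy the constraint qualification
\begin{equation}\label{cq}
\mu+D^\top\nu=0,\quad \mu_i\nu_i\ge0\ \ \forall i\quad\Longrightarrow\quad \mu=0,\quad C^\top\nu=0.
\end{equation}
It implies the constraint qualification of \cite[Theorem 4.2]{GY}. By \cite[Proposition 3.3]{GY}, it also implies the bounded slope condition along the zero process for every finite constant radius.

\begin{prop}\label{basic}
\begin{itemize}
\item[\rm(a)] If $D$ is triangular with unit diagonal, then \eqref{cq} holds and \eqref{w3} is automatic. In this case the zero process is M-stationary if and only if \eqref{w1}--\eqref{w2} has a solution.
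\item[\rm(b)] For any $A,B,C,D,E_0$, the targets for which the zero process is M-stationary with one set form an analytic set. The same holds for C-stationarity.
\item[\rm(c)] If the zero process is S-stationary with one set, then it is a global minimizer.
\end{itemize}
\end{prop}

\begin{proof}
(a) The relations $\mu_i+\nu_i=0$ and $\mu_i\nu_i\ge0$ force $\mu_i=\nu_i=0$. Applying this to the indices in triangular order gives \eqref{cq}. In the same way, $0\le u\perp Du\ge0$ forces $u=0$. Finally, $\eta^H=0$ and $\eta^G=-B^\top p$ solve \eqref{w4} with values in $\Sigma_M$.

(b) Give the measurable functions the topology of convergence in measure. The tuples $(\cT,p,\lambda^G,\lambda^H)$ with $p\in W^{1,1}$ then form a Polish space. Those that satisfy \eqref{w1}--\eqref{w3} and the sign conditions form a closed subset, as one sees by passing to almost everywhere convergent subsequences. Its projection onto the first factor is analytic.

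(c) For an admissible process, \eqref{w2} gives
\[
\tfrac{d}{dt}\langle p,x\rangle=-\langle\lambda^G,u\rangle-\langle\lambda^H,Cx+Du\rangle\le0.
\]
Hence $\langle\cT,x(1)\rangle\le\langle p(0),x(0)\rangle\le0$, and so $J(x,u)\ge J(0,0)$.
\end{proof}

\subsection{Background in descriptive set theory and computability}

A subset of a Polish space is analytic if it is empty or a continuous image of a Polish space. We use three facts from \cite[Section 14.A]{Kechris}. The interval $[0,1]$ has analytic subsets that are not Borel. Continuous preimages of analytic sets are analytic. Every analytic subset of $\{0,1\}^\N$ is the projection of a $G_\delta$ subset of $\{0,1\}^\N\times\{0,1\}^\N$.

The next statement combines these facts with the description of $G_\delta$ sets in \cite{Land}.

\begin{prop}\label{tree}
For every analytic set $\cA\subseteq[0,1]$ there is a set $Z$ of finite words over $\{0,1,2,3\}$ such that
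\[
\cA=\Big\{\sum_{k\ge1}(q_k\bmod2)\,2^{-k}:\ q_1q_2\cdots\text{ has infinitely many prefixes in }Z\Big\}.
\]
\end{prop}

\begin{proof}
The binary expansions of the points of $\cA$ form an analytic set. Identify $\{0,1\}^2$ with $\{0,1,2,3\}$ so that the first component is the parity. Then $\cA$ is the image of a $G_\delta$ set $G\subseteq\{0,1,2,3\}^\N$ under $q\mapsto\sum_k(q_k\bmod2)2^{-k}$.

Write $G=\bigcap_{k\ge0}U_k$ with decreasing open sets, where $U_0$ is the whole space. Define the rank of a word $\tau$ as the largest $k\le|\tau|$ such that all infinite extensions of $\tau$ lie in $U_k$. The rank is nondecreasing along the prefixes of $q$, and it is unbounded exactly when $q\in G$. Let $Z$ consist of the nonempty words whose rank exceeds that of their longest proper prefix.
\end{proof}

Call five integer $3\times3$ matrices $N_1,\dots,N_5$ a \emph{positive instance} if some nonempty product of them, with repetitions allowed, has $(1,1)$ entry zero. Otherwise call them a \emph{negative instance}.

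\begin{prop}[Cassaigne, Halava, Harju and Nicolas \cite{CHHN}]\label{corner}
No algorithm decides whether $N_1,\dots,N_5$ is a positive instance.
\end{prop}

\subsection{Linear machines and bilinear systems}

\begin{defi}\label{machine}
A \emph{linear machine} consists of a vector $z_0\in\mathbb Q^d$ with $d\ge3$, finitely many pairs $(L_i,M_i)$ of rational matrices, called rules, and a positive integer $\ell$. Rule $i$ may be applied to $z$ when $L_iz=0$, and it produces $M_iz$. A \emph{run} is an infinite sequence $z_0,z_1,\dots$ obtained by applying rules. We require that
\begin{itemize}
\item[(i)] every run satisfies $\sum_j\|z_{j+1}-z_j\|_\infty\le\ell$;
\item[(ii)] neither $z_0$ nor any vector obtained from it in finitely many steps lies in $\R^2\times\{0\}$.
\end{itemize}
A point $o\in\R^2$ is an \emph{output} if some run converges to $(o,0)\in\R^2\times\R^{d-2}$.
\end{defi}

We shall describe the outputs through boundary value problems of the form
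\begin{equation}\label{bil}
\dot X=\Big(F_0+\sum_{k=1}^N\sigma_kF_k\Big)X,\qquad X(0)=X^0,\qquad (X(1),o)\in Y.
\end{equation}
Here $X\in\R^{n_0}$ with $n_0\ge2$, the matrices $F_k$ are rational with zero first row, and $X^0$ is rational with $X^0_1=1$. The set $Y\subseteq\R^{n_0}\times\R^2$ is a subspace given by rational equations. A solution is \emph{relaxed} if the measurable control $\sigma$ takes values in $[0,1]^N$, and \emph{binary} if it takes values in $\{0,1\}^N$.

\begin{prop}\label{simulate}
From a linear machine one can compute a problem \eqref{bil} such that, for every $o\in[0,1]^2$,
\begin{itemize}
\item[\rm(a)] there is a relaxed solution;
\item[\rm(b)] there is a binary solution if and only if $o$ is an output.
\end{itemize}
The numbers $n_0$ and $N$ depend only on $d$ and on the number of rules.
\end{prop}

\begin{proof}
We use two registers $a,b\in\R^d$ that carry masses $s_1,s_2$. A register may move only while its mass is zero, and mass may be transferred only along a rule. Put
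\[
V:=8\ell+2\|z_0\|_\infty+2,\qquad Q_i(a,b):=\|L_ia\|^2+\|b-M_ia\|^2.
\]
The control $\sigma$ consists of vectors $\alpha^\pm,\beta^\pm\in\R^d$ and scalars $\gamma_i,\gamma_i',\delta,\kappa,\chi$. Let $\bar\alpha$ be the sum of all entries of $\alpha^+$ and $\alpha^-$, and define $\bar\beta$ likewise. Consider the system
\begin{equation}\label{reg}
\begin{aligned}
\dot a&=V(\alpha^+-\alpha^-),\qquad \dot b=V(\beta^+-\beta^-),\qquad \dot w=2\chi-1,\\
\dot s_1&=-\textstyle\sum_i(\gamma_i-\gamma_i')-(1-\delta)w^2-\kappa,\\
\dot s_2&=\textstyle\sum_i(\gamma_i-\gamma_i')-\delta w^2,\\
\dot\pi&=\bar\alpha s_1^2+\bar\beta s_2^2+\textstyle\sum_i\big(\gamma_iQ_i(a,b)+\gamma_i'Q_i(b,a)\big)
\end{aligned}
\end{equation}
with the boundary conditions
\begin{align}
&a=b=z_0,\quad s_1=\tfrac12,\quad s_2=w=\pi=0&&\text{at }t=0,\label{start}\\
&a=b=(o,0),\quad s_1=s_2=\pi=0&&\text{at }t=1.\label{end}
\end{align}

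Assign weight 1 to $w$ and to the entries of $a,b$, weight 2 to $s_1,s_2$, and weight 4 to $\pi$. Each right-hand side in \eqref{reg} is affine in $\sigma$, and its weighted degree is at most the weight of its variable. Let $X$ list all monomials of weighted degree at most 4, starting with the constant 1. By the product rule, $X$ satisfies a differential equation as in \eqref{bil}. Condition \eqref{start} fixes $X^0$, and \eqref{end} consists of homogeneous linear equations in $(X(1),o)$. By uniqueness for linear differential equations, \eqref{bil} and \eqref{reg}--\eqref{end} are solved by the same controls. We work with the latter system. Controls that are not mentioned are zero.

For (a), take $\chi\equiv\frac12$, so that $w\equiv0$. Take $\kappa=1$ on $[0,\frac12]$, after which both masses vanish. On $[\frac12,1]$, move $a$ and $b$ to $(o,0)$. This is possible because $V\ge2(\|z_0\|_\infty+1)$.

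For the necessity in (b), consider a binary solution. Every term of $\dot\pi$ is nonnegative and $\pi(0)=\pi(1)$, so every term vanishes. Thus $a$ is constant on each interval in whose interior $s_1\ne0$, and the same holds for $b$ and $s_2$. Since $|\dot w|=1$, the function $w$ vanishes identically on no interval. Therefore
\begin{equation}\label{mass}
s_1(t)+s_2(t)\ge\int_t^1w^2>0\qquad\forall t\in[0,1).
\end{equation}
We construct times $0=t_0<t_1<\dots<1$ and a run $(z_j)$ such that
\[
s_2(t_j)=0,\ a(t_j)=z_j\quad(j\text{ even}),\qquad s_1(t_j)=0,\ b(t_j)=z_j\quad(j\text{ odd}).
\]
This holds for $j=0$. Suppose that it holds up to an even $j$. By \eqref{mass}, $s_1(t_j)>0$. Let $t_{j+1}\le1$ be the first zero of $s_1$ after $t_j$. Then $a=z_j$ on $[t_j,t_{j+1}]$. Definition \ref{machine}(ii) gives $z_j\ne(o,0)$, so $t_{j+1}<1$ and $s_2(t_{j+1})>0$.

Let $t'$ be the last zero of $s_2$ in $[t_j,t_{j+1}]$. On $[t',t_{j+1}]$, the register $b$ has a constant value, which we call $z_{j+1}$, and $s_2$ has a net increase. So some $\gamma_i$ equals one on a subset of positive measure of this interval. It follows that $Q_i(z_j,z_{j+1})=0$, which means that rule $i$ leads from $z_j$ to $z_{j+1}$. For odd $j$, exchange the registers and use $\gamma_i'$. Both masses vanish at $\lim_jt_j$, so this limit is 1 by \eqref{mass}. Continuity of $a$ and $b$ now gives $z_j\to(o,0)$.

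For the sufficiency, take a run with limit $(o,0)$ and put $z_{-1}:=z_0$. Since $V>8\ell$, we can divide $[\frac12,1)$ into consecutive intervals $I_j=[t_j,t_{j+1})$, $j\ge0$, with positive lengths
\[
\Delta_j\ge2\|z_{j+1}-z_{j-1}\|_\infty/V.
\]
Choose a binary $\chi$ such that $w$ is a sawtooth that vanishes at $0$ and at every $t_j$, with $w^2\le\frac12\min_{k\le j}\Delta_k$ on $I_j$. Then $S(t):=\int_t^1w^2$ satisfies $S(0)<\frac12$ and $S(t_j)\le\Delta_j/2$. Take $\kappa=1$ on $[0,\frac12-S(0)]$. Then $s_1+s_2=S$ on $[\frac12,1]$, and $s_2(\frac12)=0$.

Let $j$ be even, and suppose that $a=z_j$, $b=z_{j-1}$ and $s_2=0$ at $t_j$. During the first half of $I_j$, keep $\delta=0$ and move $b$ to $z_{j+1}$. Next set $\gamma_i=1$, where $i$ is the rule applied at step $j$, until $s_1=0$. This takes at most $S(t_j)\le\Delta_j/2$ units of time. On the rest of $I_j$ take $\delta=1$, which keeps $s_1=0$. For odd $j$, exchange the registers, $\gamma_i$ with $\gamma_i'$, and $\delta$ with $1-\delta$. We have $\dot\pi=0$ throughout, and \eqref{end} follows by continuity.
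\end{proof}

\section{Coincidence of the two sets of multipliers}

We first realize \eqref{bil} inside the multiplier system of (L). Relaxed solutions give stationarity with two sets, while stationarity with one set corresponds exactly to binary solutions.

\begin{prop}\label{embed}
From a problem \eqref{bil} one can compute rational matrices $A,B,C,D$, with $D$ triangular with unit diagonal, and a rational subspace $E_0$, such that the following holds for every target $\cT=(X^0,0,o)\in\R^{n_0}\times\R\times\R^2$.
\begin{itemize}
\item[\rm(a)] If \eqref{bil} has a relaxed solution, then the zero process is M-stationary.
\item[\rm(b)] If \eqref{bil} has a binary solution, then the zero process is M-stationary with one set.
\item[\rm(c)] If the zero process is C-stationary with one set, then \eqref{bil} has a binary solution.
\end{itemize}
The dimensions are $n=n_0+3$ and $m=N(2n_0-1)$.
\end{prop}

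\begin{proof}
Choose positive integers
\[
c\ge\sum_{k=0}^N\|F_k\|_\infty,\qquad K\ge2c\,3^c\|X^0\|_\infty.
\]
Reverse time by writing
\[
P(t):=p(1-t)=(X(t),\rho(t),o(t)),\quad \mu(t):=\lambda^G(1-t),\quad\nu(t):=\lambda^H(1-t).
\]
Then \eqref{w2} becomes
\begin{equation}\label{rev}
\dot P=A^\top P+C^\top\nu,\qquad \mu+\nu=\omega:=-B^\top P-(D^\top-I)\nu.
\end{equation}
We define the four matrices by specifying these linear maps. The components of $\nu$ are $\nu_k$, $\nu_{kj}^+$ and $\nu_{kj}^-$, where $1\le k\le N$ and $2\le j\le n_0$. The vectors $\mu$ and $\omega$ are indexed in the same way. With the linear forms
\[
\Lambda:=K(X_1+\rho),\qquad f_{kj}:=(F_kX)_j,\qquad \Pi_{kj}:=\nu^+_{kj}+\nu^-_{kj}-2\nu_k,
\]
we set
\begin{align}
&\omega_k=-\Lambda,\qquad \omega^\pm_{kj}=\Lambda+2\nu_k\pm f_{kj},\label{om}\\
&\dot X_1=0,\quad \dot X_j=(F_0X)_j+\tfrac12\sum_k(\nu^+_{kj}-\nu^-_{kj}),\quad \dot\rho=\sum_{k,j}\Pi_{kj},\quad\dot o=0.\label{dyn}
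\end{align}
If the components $\nu_k$ are listed first, then $D$ is triangular with unit diagonal. Let $E_0$ be the orthogonal complement of $\{(X,0,o):(X,o)\in Y\}$. Condition \eqref{w1} then says that
\begin{equation}\label{bc}
P(0)=(X^0,0,o),\qquad \rho(1)=0,\qquad (X(1),o)\in Y.
\end{equation}

Let $(X,\sigma)$ be a relaxed solution of \eqref{bil}. Put $\rho\equiv0$, so that $\Lambda\equiv K$, and put
\begin{equation}\label{mult}
\nu_k:=-K\sigma_k,\qquad \nu^\pm_{kj}:=\sigma_k(-K\pm f_{kj}),\qquad \mu:=\omega-\nu.
\end{equation}
Then \eqref{rev}--\eqref{bc} hold, and (a) follows from Proposition \ref{basic}(a). Where $\sigma_k=0$, all components of $\nu$ with index $k$ vanish. Where $\sigma_k=1$, they equal the corresponding components of $\omega$, so those of $\mu$ vanish. This proves (b).

For (c), suppose that \eqref{rev}--\eqref{bc} hold and that $\mu_i\nu_i\ge0$ for every index $i$. Then each $\nu_i$ lies between $0$ and $\omega_i$, and $X_1\equiv1$. The inequalities
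\begin{equation}\label{safe}
|f_{kj}|<\Lambda\qquad\forall k,j
\end{equation}
hold at $t=0$. Let $[0,\bar t)$ be the largest interval of this form in $[0,1]$ on which they hold. On this interval $\Lambda>0$, and $\nu_k=-\sigma_k\Lambda$ for a measurable function $\sigma_k$ with values in $[0,1]$. Put
\[
r^\pm_{kj}:=\nu^\pm_{kj}-\min\{\omega^\pm_{kj},0\}\ge0.
\]
Since $\omega^\pm_{kj}=(1-2\sigma_k)\Lambda\pm f_{kj}$, expanding the two minima gives
\begin{equation}\label{key}
\Pi_{kj}=\min\big\{2\sigma_k\Lambda,\ 2(1-\sigma_k)\Lambda,\ \Lambda-|f_{kj}|\big\}+r^+_{kj}+r^-_{kj}.
\end{equation}
In particular, $\Pi_{kj}\ge r^+_{kj}+r^-_{kj}\ge0$, and $\rho$ is nondecreasing.

The function $\min\{\cdot,0\}$ is 1-Lipschitz, so $|\nu^+_{kj}-\nu^-_{kj}|\le2|f_{kj}|+\Pi_{kj}$. By \eqref{dyn}, this yields $\|\dot X\|_\infty\le c\|X\|_\infty+\dot\rho$. Gronwall's inequality and $\|X^0\|_\infty\ge1$ give
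\[
|f_{kj}|\le c\|X\|_\infty\le c\,3^c\|X^0\|_\infty(1+\rho)\le\Lambda/2\qquad\text{on }[0,\bar t).
\]
As $\Lambda\ge K$ there, \eqref{safe} also holds at $\bar t$. Hence $\bar t=1$.

Now $\rho(1)=0$ forces $\rho\equiv0$ and $\Pi_{kj}=0$ for all $k,j$. By \eqref{safe} and \eqref{key}, we get $\sigma_k\in\{0,1\}$ and $r^\pm_{kj}=0$. Thus $\nu$ is given by \eqref{mult}. Equations \eqref{dyn} and \eqref{bc} then show that $(X,\sigma)$ is a binary solution of \eqref{bil}.
\end{proof}

The next theorem shows that on segments the restriction in Proposition \ref{basic}(b) is the only one.

\begin{thm}\label{main1}
There exist rational matrices $A,B,C,D$, with $D$ triangular with unit diagonal, a subspace $E_0$, and an injective affine map $(\xi,\zeta)\mapsto\cT(\xi,\zeta)$ such that problem {\rm(L)} with target $\cT(\xi,\zeta)$ has the following properties.
\begin{itemize}
\item[\rm(i)] Condition \eqref{cq} holds, and the zero process is M-stationary for every $(\xi,\zeta)\in[0,1]^2$.
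\item[\rm(ii)] For every analytic set $\cA\subseteq[0,1]$ there is $\zeta\in[0,1]$ such that, for all $\xi\in[0,1]$,
\begin{align*}
\xi\in\cA&\iff\text{the zero process is M-stationary with one set}\\
&\iff\text{the zero process is C-stationary with one set}.
\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
By Propositions \ref{basic}(a), \ref{simulate} and \ref{embed}, it suffices to find one linear machine whose set of outputs has every analytic subset of $[0,1]$ as a section at some $\zeta\in[0,1]$.

Number the words over $\{0,1,2,3\}$ by $\#\emptyset=0$ and $\#(\tau q)=4\,\#\tau+q+1$. This is a bijection onto $\{0,1,2,\dots\}$. The machine has the state $z=(\xi,\zeta,h,g,r,v,v')$ and starts at $z_0=(0,0,1,1,1,0,0)$. Each rule selects a digit $\varepsilon\in\{0,1\}$ and performs
\[
\zeta\mapsto\zeta+\varepsilon h/4,\qquad h\mapsto h/4,\qquad v\mapsto(v+h)/4.
\]
Simultaneously, it performs one of the following two operations.
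\begin{itemize}
\item \emph{Waiting} is always allowed. It sends $v'$ to $v'/4$ and keeps $\xi,g,r$.
\item \emph{Appending} $q\in\{0,1,2,3\}$ is allowed when $v=v'$. It performs
\[
v'\mapsto v'+(q+1)h/4,\quad \xi\mapsto\xi+(q\bmod2)g/2,\quad g\mapsto g/2,\quad r\mapsto2^{-\varepsilon}r.
\]
\end{itemize}
This gives ten linear rules. Number the steps by $j=0,1,\dots$, and let $\tau$ be the word appended before step $j$. By induction, the state $z_j$ satisfies
\[
h=4^{-j},\qquad v=jh,\qquad v'=(\#\tau)h,\qquad g=2^{-|\tau|},\qquad \#\tau\le4j.
\]
In particular, appending is allowed exactly when $j=\#\tau$.

The coordinates $\xi,\zeta,h,g,r$ are monotone and stay in $[0,1]$. The variations of $v$ and $v'$ add up to at most $10\sum_jj4^{-j}=40/9$. So we may take $\ell=10$. Definition \ref{machine}(ii) holds because $r>0$ after finitely many steps.

Given $\cA$, take $Z$ from Proposition \ref{tree} and put $\zeta_Z:=\sum_{\tau\in Z}4^{-\#\tau-1}\in[0,1]$. The second coordinate of a run tends to $\sum_j\varepsilon_j4^{-j-1}$. This equals $\zeta_Z$ if and only if the steps with $\varepsilon_j=1$ are exactly the numbers of the words in $Z$.

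For such a run, $r$ is halved exactly when a letter is appended to a word in $Z$. So $r\to0$ if and only if the run builds an infinite word $q_1q_2\cdots$ with infinitely many prefixes in $Z$. In that case the limit of the run is
\[
\Big(\sum_k(q_k\bmod2)2^{-k},\ \zeta_Z,\ 0,0,0,0,0\Big).
\]
Every infinite word can be built with these digits, because $\#(\tau q)>\#\tau$. Hence $(\xi,\zeta_Z)$ is an output if and only if $\xi\in\cA$.
\end{proof}

\begin{rem}
Take $\cA$ not Borel. Theorem \ref{main1} shows that no Borel condition on the data is equivalent to coincidence, even among M-stationary processes satisfying \eqref{cq}. This rules out every countable Boolean combination of rank conditions and of equations or inequalities between continuous functions of the data. Moreover, every Borel sufficient condition misses uncountably many targets at which the two sets can be chosen equal, since otherwise $\cA$ would be Borel. In contrast, for the same system, the targets with M-stationarity in the sense of \cite{GY} form a linear subspace, by Proposition \ref{basic}(a).
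\end{rem}

Theorem \ref{main1} uses real targets. For rational data we have the following counterpart.

\begin{thm}\label{undec}
There are fixed $n,m$ for which the following problem is undecidable. The input is an instance of {\rm(L)} with rational data, with $D$ triangular with unit diagonal, and with an M-stationary zero process. The question is whether the zero process is M-stationary with one set. The same holds for C-stationarity with one set.
\end{thm}

\begin{proof}
Given $N_1,\dots,N_5$, choose a rational $\theta>0$ with $\|\theta N_i\|_\infty\le\frac12$ for all $i$. Consider the machine with state $(o,y,r)\in\R^2\times\R^3\times\R$ and initial state $(0,e_1,1)$. Five rules are always allowed and replace $y$ by $\theta N_iy$. A sixth rule is allowed when $y_1=0$ and replaces $(y,r)$ by $(0,r/2)$.

After $j$ steps we have $\|y\|_\infty\le2^{-j}$ and $r>0$, so Definition \ref{machine} holds with $\ell=4$. A run tends to zero exactly when it uses the sixth rule infinitely often. That rule can be repeated once it has been used, and a first use is possible exactly when the instance is positive. Apply Propositions \ref{simulate} and \ref{embed} with $o=0$, and then Proposition \ref{corner}.
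\end{proof}

We finally add constraints that make the process optimal without changing its normal multipliers.

\begin{cor}\label{minim}
The family in Theorem \ref{main1} can be extended in either of the following ways so that the extended zero process is a global minimizer for every $(\xi,\zeta)$.
\begin{itemize}
\item[\rm(a)] The dynamics and the complementarity data are linear, the endpoint set is closed and convex, and all hypotheses of \cite[Theorem 3.2]{GY} hold. The stationarity assertions of Theorem \ref{main1} remain true for $\lambda_0=1$.
\item[\rm(b)] The problem has the affine form \cite[(4.2)]{GY}, but the bounded slope condition is not required. The stationarity assertions of Theorem \ref{main1} remain true for the Fritz John conditions.
\end{itemize}
\end{cor}

\begin{proof}
(a) Add a scalar state with $\dot y=0$, impose $y(0)=0$ and $\|x(1)\|^2\le y(1)$, and keep the cost. Every admissible process has $x(1)=0$, so the zero process is a global minimizer. Condition \eqref{cq} persists and the mixed constraints are linear, so \cite[Theorem 3.2(b)]{GY} applies with any finite constant radius. The normal cone to $\{(x,y):\|x\|^2\le y\}$ at the origin is $\{0\}\times\R_-$. For $\lambda_0=1$, the conditions on the old adjoint variables are therefore \eqref{w1}--\eqref{w4}, and the new adjoint variable may be taken to be zero.

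(b) Add a state with $\dot y=-1$, $y(0)=1$ and target value $0$. Add controls $u_i^\pm$, which do not enter the dynamics, subject to $0\le u_i^\pm\perp y\pm x_i\ge0$ for $1\le i\le n$. By continuity, every admissible process has $x(1)=0$. So the process with $y=1-t$ and all other components zero is a global minimizer. Along it, $y\pm x_i>0$ for $t<1$. Hence the new components of $\lambda^H$ and $\eta^H$ vanish, and then so do those of $\lambda^G$ and $\eta^G$. There is no endpoint constraint at $t=1$, so nontriviality forces $\lambda_0=1$. The conditions again reduce to \eqref{w1}--\eqref{w4}.
\end{proof}

\begin{rem}
The restriction to $\lambda_0=1$ in (a) is needed, because that problem has an abnormal adjoint arc for which all complementarity multipliers vanish. Part (b) is in the same setting as \cite[Example 3.1]{GY}. The constraint set of that example has the proximal normal $(-1,0)$ at the origin, so it violates the bounded slope condition.
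\end{rem}

\section{First-order descent directions}

We now ask whether the conditions of \cite{GY} can be strengthened so as to exclude descent directions. The two registers reappear, this time in the state equation. Since the final state is free, each violation of a rule must be charged to the cost.

Given $N_1,\dots,N_5$, choose a rational $\theta>0$ such that the $4\times4$ matrices $M_k:=\theta\,{\rm diag}(N_k,1)$ satisfy $\|M_k\|_1\le1$. Put $\bar a:=(1,0,0,1)$. For $z=(a,b,s_1,s_2)\in\R^4\times\R^4\times\R^2$, the table below defines 24 moves. Move $i$ has a constant velocity $d_i\in\R^{10}$, whose unlisted components are zero, and a price $g_i(z)$.
\[
\begin{array}{l|l|l}
\text{move}&\text{velocity}&\text{price}\\ \hline
\text{shift }a&\dot a=\pm e_j\quad(1\le j\le4)&|s_1|\\
\text{shift }b&\dot b=\pm e_j\quad(1\le j\le4)&|s_2|\\
\text{transfer }k\ \ (1\le k\le5)&(\dot s_1,\dot s_2)=(-1,1)&\|b-M_ka\|_1\\
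\text{return}&(\dot s_1,\dot s_2)=(1,-1)&\|a-b\|_1\\
\text{load}&\dot s_1=1&\|a-a_4\bar a\|_1\\
\text{unload}&\dot s_1=-1&|a_1|-a_4
\end{array}
\]
Put $c_i(z):=\big(g_i(z)+2\langle z,d_i\rangle\big)/144$. These functions are positively homogeneous. Since $|g_i(z)|\le\|z\|_1$ and $\|d_i\|_\infty=1$, we have
\begin{equation}\label{size}
|c_i(z)|\le\|z\|_1/48,\qquad \sum_{i=1}^{24}\|d_i\|_1\le48.
\end{equation}

\begin{prop}\label{price}
Consider $\dot z=\sum_i\sigma_id_i$ with $z(0)=0$ and bounded measurable $\sigma_i\ge0$. Put $I(t):=\int_0^t\sum_i\sigma_ic_i(z)$.
\begin{itemize}
\item[\rm(a)] For a negative instance, $I(t)\ge0$ for every such $\sigma$ and every $t\ge0$.
\item[\rm(b)] For a positive instance, there are $T>0$ and a piecewise constant $\sigma$ with values in $\{0,1\}^{24}$ such that $I(T)<0$.
\end{itemize}
\end{prop}

\begin{proof}
By the definition of $c_i$,
\begin{equation}\label{gauge}
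144\,I(t)=\|z(t)\|^2+\int_0^t\sum_i\sigma_ig_i(z).
\end{equation}

(a) We use a Lipschitz potential, as in the duality theory of mass transport. Let
\[
W(a):=\inf_M\big(|(Ma)_1|-|(Ma)_4|\big),
\]
where $M$ ranges over the identity and all products of $M_1,\dots,M_5$. Each function under the infimum vanishes at $0$ and is 1-Lipschitz for $\|\cdot\|_1$. So $W$ has the same two properties. Moreover,
\[
W(M_ka)\ge W(a),\qquad W(a)\le|a_1|-a_4.
\]
For a negative instance, every product of the $N_k$ has a nonzero integer $(1,1)$ entry. Hence $W\ge0$ on the line $\R\bar a$. It follows that
\begin{align*}
W(b)-W(a)&\ge-\|b-M_ka\|_1,&W(a)-W(b)&\ge-\|a-b\|_1,\\
W(a)&\ge-\|a-a_4\bar a\|_1,&-W(a)&\ge-(|a_1|-a_4).
\end{align*}
The function $\Phi:=s_1W(a)+s_2W(b)$ is locally Lipschitz in $t$, and these four inequalities give
\[
\dot\Phi\ge\dot s_1W(a)+\dot s_2W(b)-|s_1|\,\|\dot a\|_1-|s_2|\,\|\dot b\|_1\ge-\sum_i\sigma_ig_i(z).
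\]
We have $\Phi(0)=0$ and $\Phi\le2|s_1|\,\|a\|+2|s_2|\,\|b\|\le\|z\|^2$. By \eqref{gauge}, $144\,I\ge\|z\|^2-\Phi\ge0$.

(b) Suppose that $N_{k_l}\cdots N_{k_1}$ has $(1,1)$ entry zero. We use one move at a time, at unit rate. Shift $a$ to $\bar a$ and load one unit of mass. For $k=k_1,\dots,k_l$ in turn, shift $b$ to $M_ka$, transfer the unit by transfer $k$, shift $a$ to $b$, and return the unit. All these moves have price zero, and at the end $a_1=0$ and $a_4=\theta^l$. Unload the unit at total price $-\theta^l$. Then shift both registers to the origin at price zero. At the final time $T$ we have $z(T)=0$, so $144\,I(T)=-\theta^l$.
\end{proof}

\begin{thm}\label{main2}
From $N_1,\dots,N_5$ one can compute an instance of {\rm(L)} with rational data, $n=13$ and $m=103$, that has the following properties.
\begin{itemize}
\item[\rm(i)] Condition \eqref{cq} holds. The zero process is S-stationary, and it is M-stationary with one set.
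\item[\rm(ii)] For a negative instance, the zero process is a global minimizer.
\item[\rm(iii)] For a positive instance, there is a descent direction.
\end{itemize}
Consequently, within this family, both the existence of a descent direction and the local optimality of the zero process, for any positive constant radius, are undecidable.
\end{thm}

\begin{proof}
The state is $x=(\Lambda,z,y_1,y_2)\in\R\times\R^{10}\times\R^2$. Let $E_0:=\R_+e_1$ and $\cT:=-e_{13}$, so that
\begin{equation}\label{cost}
J=\tfrac12+y_2(1)+\tfrac12\|x(1)\|^2.
\end{equation}
For controls $v_1,\dots,v_{24}\ge0$, put $\sigma_i:=v_i-(v_i-\Lambda)_+=\min\{v_i,\Lambda\}$ and
\begin{equation}\label{sys}
\begin{aligned}
\dot\Lambda&=0,&\dot z&=\textstyle\sum_i\sigma_id_i,\\
\dot y_1&=\textstyle\sum_i\big[\sigma_i-(2\sigma_i-\Lambda-c_i(z))_+\big],\qquad&\dot y_2&=y_1+(y_1)_+.
\end{aligned}
\end{equation}

To put \eqref{sys} in the form (L), let $u_i:=v_i$ for $i\le24$, and take the first 24 rows of $C$ and $D$ to be zero. The prices contain $2+20+4+3+1=30$ absolute values of linear forms. Rewrite each of them by $|f|=2f_+-f$. Together with the 49 positive parts in $\sigma$ and \eqref{sys}, this gives 79 positive parts. Order them from the inside out, with $(y_1)_+$ last. Represent each positive part $f_+$ by a new control $u_j$ with
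\[
0\le u_j\perp u_j-f\ge0,
\]
where $f$ is a linear form in $x$ and the earlier controls. We obtain $m=103$ and a lower triangular matrix $D$ with $D_{jj}=1$ for $j>24$. The only nonzero entry of $A$ is $A_{13,12}=1$.

(i) Suppose that $\mu+D^\top\nu=0$ and $\mu_j\nu_j\ge0$ for all $j$. Backward induction gives $\mu_j=\nu_j=0$ for $j>24$. The first 24 rows of $C$ and $D$ vanish, so $\mu=0$ and $C^\top\nu=0$. This is \eqref{cq}. At $x=0$, every feasible control gives $\sigma=0$ and zero velocity. Thus \eqref{w3} holds for every $p$.

We have $A^\top e_{13}=e_{12}$, $B^\top e_{13}=e_m$, $C^\top e_m=-e_{12}$ and $D^\top e_m=e_m$. Hence S-stationarity holds with
\[
p\equiv-e_{13},\qquad(\lambda^G,\lambda^H)=(2e_m,-e_m),\qquad(\eta^G,\eta^H)=(e_m,0).
\]
M-stationarity with one set holds with
\[
p(t)=-e_{13}-(1-t)e_{12},\qquad(\lambda^G,\lambda^H)=(-B^\top p,0).
\]

(ii) Along an admissible process, $\Lambda\ge0$ is constant and $0\le\sigma_i\le\Lambda$. By \eqref{size}, $\|z\|_1\le48\Lambda$ and $|c_i(z)|\le\Lambda$ on $[0,1]$. Writing $c_i$ for $c_i(z)$, we obtain McCormick's inequality
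\begin{equation}\label{mcc}
\Lambda\big[\sigma_i-(2\sigma_i-\Lambda-c_i)_+\big]-\sigma_ic_i
=\min\big\{\sigma_i(\Lambda-c_i),\ (\Lambda-\sigma_i)(\Lambda+c_i)\big\}\ge0.
\end{equation}
The minimum is zero when $\sigma_i\in\{0,\Lambda\}$.

If $\Lambda=0$, then $x\equiv0$. If $\Lambda>0$, then \eqref{mcc} and Proposition \ref{price}(a) give $y_1(t)\ge I(t)/\Lambda\ge0$ for all $t$. In both cases $y_2(1)\ge0$, and $J\ge\frac12=J(0,0)$ by \eqref{cost}.

(iii) Let $\hat\sigma$ be the control from Proposition \ref{price}(b), extended by zero after $T$, and let $\hat I$ be the corresponding integral. Take $\Lambda=1$ and $v(t)=\hat\sigma(t/\epsilon)$, where $0<\epsilon<1/T$. Then $\sigma=v$ is binary. By \eqref{mcc} and homogeneity, $y_1(t)=\epsilon^2\hat I(t/\epsilon)$. This function is $O(\epsilon^2)$ on $[0,\epsilon T]$ and equals $\epsilon^2\hat I(T)<0$ afterwards. Therefore
\[
\langle\cT,x(1)\rangle=-y_2(1)=-\epsilon^2\hat I(T)+O(\epsilon^3),
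\]
which is positive for small $\epsilon$. For such an $\epsilon$, the process has bounded controls and is a descent direction.

The last assertion follows from (ii), (iii) and Proposition \ref{corner}.
\end{proof}

Call a condition on rational instances of (L) \emph{certifiable} if the instances that satisfy it form a recursively enumerable set. Equivalently, the condition holds exactly when there is a finite certificate that a fixed algorithm accepts.

\begin{cor}
Suppose that a certifiable condition holds for every problem of Theorem \ref{main2} whose zero process is a global minimizer. Then it also holds for infinitely many problems of that family that have a descent direction.
\end{cor}

\begin{proof}
Otherwise, removing finitely many problems gives a certifiable condition that holds, within the family, exactly when the zero process is optimal. The negative instances $N_1,\dots,N_5$ are then recursively enumerable. So are the positive ones, by listing all products. This contradicts Proposition \ref{corner}.
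\end{proof}

\section{A simple example}

The last equation of \eqref{sys} already shows how much the second set of multipliers can conceal. For $\xi\in\R$, consider
\[
\begin{array}{rl}
\min&\frac12\|x(1)-(\xi,-1)\|^2\\[2pt]
{\rm s.t.}&\dot x_1=0,\quad\dot x_2=x_1+u,\quad 0\le u\perp u-x_1\ge0,\quad x_2(0)=0.
\end{array}
\]
Here $D=1$, so \eqref{cq} and \eqref{w3} hold. Conditions \eqref{w1}--\eqref{w2} become
\[
p_2\equiv-1,\qquad \dot p_1=1+\lambda^H,\qquad p_1(0)=0,\qquad p_1(1)=\xi,\qquad\lambda^G+\lambda^H=1.
\]
They are solvable with $\lambda^H\equiv\xi-1$, and $(\eta^G,\eta^H)=(1,0)$ solves \eqref{w4}. So the zero process is S-stationary for every $\xi$.

With one set of multipliers, each of the three sign conditions means $0\le\lambda^H\le1$. This can be achieved exactly when $\xi\in[1,2]$. On the other hand, every admissible process satisfies
\[
\langle\cT,x(1)\rangle=(\xi-1)x_1-(x_1)_+,
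\]
so a descent direction exists exactly when $\xi\notin[1,2]$. In this example, a single interval answers both questions of the introduction. In higher dimensions, Theorem \ref{main1} shows that an arbitrary analytic set can answer the first, and Theorem \ref{main2} shows that no algorithm answers the second.

\end{document}
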